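\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tt}{\widetilde{T}}
\newcommand{\Lf}{\mathcal{L}_f}

\title{A Short Proof of Orthogonality for Weighted Survival Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyman-orthogonal losses protect estimates of heterogeneous treatment effects against first-order errors in the nuisance functions. Frauen, Schr\"oder, Hess, and Feuerriegel (2025) built a family of such losses for censored data, with weights that may depend on the propensity score and on the survival and censoring curves. They established orthogonality through several pages of differentiation. In this paper, we give a proof of about one page. It rests on one identity: the score of the loss is a first-order Taylor polynomial in the propensity score and the hazards, evaluated at a vector of residuals. The proof has three advantages: (i)~it treats all nuisance directions at once; (ii)~it never differentiates the correction terms, so the weight needs only one derivative; and (iii)~it uses neither efficiency theory nor a doubly robust remainder formula. We also justify differentiation under the expectation, without any uniform overlap condition.
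\end{abstract}

\section{Introduction}

Heterogeneous treatment effects (HTEs) on survival are hard to learn for patients who are rarely treated, who drop out early, or who seldom reach the time of interest. Frauen et al.~\cite{Frauen} respond by down-weighting such patients with a weighting function $f$ of the nuisance functions. Their main result \cite[Theorem~5.1]{Frauen} is that a suitably corrected weighted loss is Neyman-orthogonal for every choice of $f$.

Three features make the original proof long. (1)~\textbf{Several nuisance families:} the propensity score, the event hazards, and the censoring hazards each get their own calculation. (2)~\textbf{Nested corrections:} the two correction terms have products of both kinds of hazard in their denominators, and each is differentiated in each kind. (3)~\textbf{Estimated weights:} the loss contains $\nabla f$, so differentiating it produces second derivatives of $f$. Most of the resulting terms have mean zero and are then discarded.

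We avoid producing these terms. Every nuisance coordinate is a conditional probability and so has a natural residual. The score equals $F+\nabla F\cdot R$, where $R$ collects the residuals and $F=f\cdot(\tau-g)$ is the weighted gap between the HTE $\tau$ and a candidate $g$. A small nuisance error $h$ moves the first term by about $\nabla F\cdot h$. It moves the mean of $R$ by about $-h$. The two changes cancel.

Our \textbf{contributions} are: (1)~We prove the orthogonality theorem from scratch, for every continuously differentiable weight. (2)~We give a condition that justifies the exchange of derivative and expectation in~\cite{Frauen}. All eight learners proposed there meet it, however weak the overlap. (3)~We compute the mixed derivative at every $g$, which shows exactly what role the normalizing constant plays.

\section{Related work}

We review three ways of proving orthogonality, and then the ideas that we borrow.

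\textbf{Direct differentiation.} This is the route of~\cite{Frauen}, and it is the only proof of their theorem for general $f$ that we know of. Their loss extends that of Morzywo{\l}ek et al.~\cite{Morzywolek} for uncensored outcomes and propensity-based weights. Ma et al.~\cite{Ma} give a related construction for long-term effects.

\textbf{Exact remainders.} Westling et al.~\cite{Westling} compute the bias of the corrected survival curve from the Duhamel equation~\cite{Gill}. Garriga et al.~\cite{Garriga} deduce orthogonality from an exact remainder under time-varying treatments. These results concern unweighted pseudo-outcomes. For general $f$, one would apply such an identity to each survival and censoring curve in the loss, show that the remainders are of second order, and then expand $f$. Our proof needs no remainder identity.

\textbf{Efficiency theory.} Influence functions are orthogonal under regularity conditions~\cite{vdLRobins}, which Chen et al.~\cite{Chen} make precise. This principle motivates the loss in~\cite{Frauen}. Turning it into a proof requires establishing pathwise differentiability (see \cite{Tenkorang} for such a calculation with censoring-adjusted weights) and constructing suitable submodels. Our proof keeps the data distribution fixed.

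\textbf{Ideas that we borrow.} The cancellation described above is the usual mechanism of one-step correction. Correcting a functional of several regressions by one weighted residual per regression is developed in \cite{Newey,Riesz}, and orthogonal losses are obtained as one-step corrected risks in~\cite{EP}. The closest precedent for our calculation is the influence-function calculus described by Kennedy~\cite[Sec.~3.4.3]{Kennedy}, which applies product and chain rules to conditional means; see also~\cite{Luedtke}. Linearizing a survival curve in its discrete hazards is the idea behind Greenwood's formula~\cite{Greenwood}. We use no result of these works as an input.

\textbf{Research gap:} This calculus is commonly used to find a correction, whose orthogonality is then verified separately. We observe that, in hazard coordinates, it reproduces the score of~\cite{Frauen} at \emph{every} nuisance value, true or not. The verification then reduces to a single difference quotient.

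\section{Problem setup}\label{sec:setup}

\textbf{Data:} The setting is that of~\cite{Frauen}. A patient has covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$, and event and censoring times $T,C\in\{0,\dots,t_{\max}\}$. We observe $Z=(X,A,\Tt,\Delta^S,\Delta^G)$, where $\Tt=\min\{T,C\}$, $\Delta^S=\ind(T\le C)$, and $\Delta^G=\ind(C\le T)$. Ties are allowed. A horizon $t\le t_{\max}$ is fixed throughout.

\textbf{Key definitions:} A \emph{nuisance value} is a vector
\[
u=\Big(\pi,\ \big(\lambda^S_i(a),\lambda^G_i(a)\big)_{0\le i\le t,\ a\in\{0,1\}}\Big)\in[0,1]^d,\qquad d=4t+5 .
\]
We regard $\pi_1=\pi$, $\pi_0=1-\pi$, and
\[
S_k(a)=\prod_{i=0}^k\big(1-\lambda^S_i(a)\big),\qquad
G_k(a)=\prod_{i=0}^k\big(1-\lambda^G_i(a)\big),\qquad
\tau=S_t(1)-S_t(0)
\]
as polynomials in $u$, with $S_{-1}=G_{-1}=1$. The \emph{true} nuisance value $\eta(x)$ has the coordinates $\pi=\prob(A=1\mid X=x)$ and
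\[
\lambda^\bullet_i(a)=\prob(\Tt=i,\ \Delta^\bullet=1\mid \Tt\ge i,\ X=x,\ A=a),\qquad \bullet\in\{S,G\}.
\]

\begin{assumption}[Overlap and non-informative censoring]\label{ass}
For almost every $x$ and both $a$: (i)~$\prob(A=a\mid X=x)>0$; (ii)~given $X=x$ and $A=a$, the events $\{T\ge t\}$ and $\{C\ge t\}$ have positive probability; and (iii)~$T\perp C\mid X=x,A=a$.
\end{assumption}

\textbf{Identifiability:} Condition on $X=x$ and $A=a$. We have $\{\Tt=i,\Delta^S=1\}=\{T=i,C\ge i\}$ and $\{\Tt\ge i\}=\{T\ge i,C\ge i\}$. By independence, the true $\lambda^S_i(a)$ is thus $\prob(T=i\mid T\ge i)$, and symmetrically for $C$. So at $u=\eta(x)$ the polynomials $S_k(a)$ and $G_k(a)$ are the conditional survival functions of $T$ and $C$, and
\begin{equation}\label{eq:risk}
\prob(A=a,\ \Tt\ge i\mid X=x)=\pi_a\,S_{i-1}(a)\,G_{i-1}(a),\qquad 0\le i\le t .
\end{equation}

\textbf{Causal estimand:} The target is $\tau_t(x)=\tau(\eta(x))$. Under the consistency and ignorability assumptions of~\cite{Frauen}, it equals $\prob(T(1)>t\mid X=x)-\prob(T(0)>t\mid X=x)$, where $T(a)$ is the potential event time. These two assumptions play no other role here.

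\section{Background on the weighted survival loss}\label{sec:background}

\textbf{The weight:} Put $\widetilde u=(\pi,S_{t-1}(1),S_{t-1}(0),G_{t-1}(1),G_{t-1}(0))$. Let $f$ be continuously differentiable on an open set $V\subseteq\R^5$, with $\widetilde\eta(X)\in V$ and $f(\widetilde\eta(X))>0$ almost surely. We write $w(u)=f(\widetilde u)$.

\textbf{The loss:} As functions of $(Z,u)$, define
\[
\xi^S_k=\sum_{i=0}^k\frac{\ind(\Tt=i,\Delta^S=1)-\ind(\Tt\ge i)\lambda^S_i(A)}{S_i(A)\,G_{i-1}(A)},\qquad
\xi^G_k=\sum_{i=0}^k\frac{\ind(\Tt=i,\Delta^G=1)-\ind(\Tt\ge i)\lambda^G_i(A)}{S_{i-1}(A)\,G_i(A)},
\]
\begin{align}
\rho&=w+\frac{\partial f}{\partial\pi}\,(A-\pi)-\frac1{\pi_A}\left(\frac{\partial f}{\partial S_{t-1}(A)}\,S_{t-1}(A)\,\xi^S_{t-1}+\frac{\partial f}{\partial G_{t-1}(A)}\,G_{t-1}(A)\,\xi^G_{t-1}\right),\label{eq:rho}\\
\varphi&=\tau-\frac{w}{\rho}\cdot\frac{A-\pi}{\pi(1-\pi)}\,S_t(A)\,\xi^S_t,\label{eq:phi}
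\end{align}
where the partial derivatives of $f$ are evaluated at $\widetilde u$. A ratio $S_k(a)/S_i(a)$ with $i\le k$ always means $\prod_{i<l\le k}(1-\lambda^S_l(a))$. Thus $S_t\xi^S_t$ is defined even when $S_t=0$, which Assumption~\ref{ass} permits. For a candidate $g\colon\mathcal X\to\R$ and a nuisance function $\eta'$, the loss of~\cite{Frauen} is
\[
\Lf(g,\eta')=\frac{\E\big[\rho\,(\varphi-g(X))^2\big]}{\E[w]},\qquad\text{with $\rho,\varphi,w$ evaluated at $u=\eta'(X)$.}
\]

\textbf{The score:} In $\rho(\varphi-g)^2=\rho\varphi^2-2(\rho\varphi)g+\rho g^2$, only the first term divides by $\rho$, and that term does not involve $g$. If it is undefined or not integrable we omit it, as in~\cite{Ma}. In either case the loss is quadratic in $g$, with directional derivative
\begin{equation}\label{eq:score}
D_g\Lf(g,\eta')[\hat g-g]=-\frac{2\,\E\big[\rho\,(\varphi-g(X))\,(\hat g(X)-g(X))\big]}{\E[w]} .
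\end{equation}
We call $\rho(\varphi-g)$ the \emph{score}.

\textbf{Orthogonality:} Let $\hat\eta\colon\mathcal X\to[0,1]^d$ be any measurable map, and set $\eta_s=(1-s)\eta+s\hat\eta$. The mixed derivative $D_\eta D_g\Lf(g,\eta)[\hat g-g,\hat\eta-\eta]$ is the derivative at $s=0$ of \eqref{eq:score} with $\eta'=\eta_s$.\footnote{We let $s\downarrow0$, since $\eta_s$ may leave the cube for $s<0$. If $\eta_{-\varepsilon}$ stays in the cube, taking it as $\hat\eta$ gives the left derivative.} The loss is \emph{orthogonal} if this vanishes at the target $g=\tau_t$ for all $\hat g$ and $\hat\eta$~\cite{Foster}.

\section{A general argument for orthogonality}\label{sec:main}

\textbf{Overview:} The argument has three steps. (1)~We attach to each coordinate $u_j$ a \emph{residual} $R_j$, whose conditional mean is $\eta_j-u_j$ times a factor that equals one at the truth. (2)~We recognize the score as the \emph{Taylor polynomial} $F+\nabla F\cdot R$ of $F=w\,(\tau-g)$. (3)~We take the conditional mean and form one \emph{difference quotient}. This gives \cite[Theorem~5.1]{Frauen} in the following form.

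\begin{theorem}[Orthogonality]\label{thm:orth}
Let Assumption~\ref{ass} hold, and let $f$ and $\hat\eta$ be as in Sec.~\ref{sec:background}.
\begin{enumerate}
\item[(i)] For almost every $x$ and every $c\in\R$,
\[
\frac{d}{ds}\Big|_{s=0}\,\E\Big[\rho(Z,\eta_s(x))\big(\varphi(Z,\eta_s(x))-c\big)\,\Big|\,X=x\Big]=0 .
\]
\item[(ii)] Put $N(s)=\E[w(\eta_s(X))]$. Suppose, as in~\cite{Frauen}, that the expectations in \eqref{eq:score} exist and that $d/ds$ may be taken inside the average over $X$. Then
\begin{equation}\label{eq:mixed}
D_\eta D_g\Lf(g,\eta)[\hat g-g,\hat\eta-\eta]=-\frac{N'(0)}{N(0)}\,D_g\Lf(g,\eta)[\hat g-g].
\end{equation}
This vanishes at $g=\tau_t$, so $\Lf$ is orthogonal. If the denominator of $\Lf$ is held fixed or omitted, the mixed derivative vanishes at every $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:orth}.
\end{proof}

The exchange in part~(ii) is made without comment in~\cite{Frauen}. It deserves a justification, since the loss divides by probabilities that may be arbitrarily small. The next result shows that these divisions do no harm.

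\begin{theorem}[No uniform overlap is needed]\label{thm:exchange}
Let Assumption~\ref{ass} hold. Suppose there are $s_0\in(0,1)$ and a function $M$ such that, almost surely, $\widetilde{\eta_s}(X)\in V$ and $(|f|+\|\nabla f\|)(\widetilde{\eta_s}(X))\le M(X)$ for all $s\in[0,s_0]$. If
\[
\E\big[M(X)\,\big(1+g(X)^2+\hat g(X)^2\big)\big]<\infty,
\]
then the supposition of Theorem~\ref{thm:orth}(ii) holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

The companion result \cite[Theorem~5.2]{Frauen} follows from the same steps.

\begin{corollary}[Minimizer]\label{cor:min}
Let Assumption~\ref{ass} hold and evaluate $\rho,\varphi,w$ at $\eta(X)$. Suppose that $w$, $\rho g(X)^2$, and $\rho\varphi g(X)$ are integrable for all $g$ in a class $\mathcal G$. Then $\Lf(g,\eta)$ and $\E[w\,(\tau_t(X)-g(X))^2]$ have the same minimizers over $\mathcal G$. If $\tau_t\in\mathcal G$, it is the unique minimizer up to null sets.
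\end{corollary}
\begin{proof}
See Appendix~\ref{app:min}.
\end{proof}

\section{Consequences for survival learners}

\textbf{The eight learners.} The weights proposed in~\cite{Frauen} are the products of any subset of
\[
\pi(1-\pi),\qquad G_{t-1}(1)\,G_{t-1}(0),\qquad S_{t-1}(1)\,S_{t-1}(0).
\]
They include the survival DR- and R-learners. All are polynomials, so $M$ can be taken constant. Hence all eight losses are orthogonal under Assumption~\ref{ass} alone, for every square-integrable $\hat g$ and every $\hat\eta$.

\textbf{The normalizing constant.} By \eqref{eq:mixed}, the normalized loss is orthogonal at every $g$ with $D_g\Lf=0$. The proof in~\cite{Frauen} also uses $D_g\Lf=0$, and this condition cannot be dropped. Take $X$ constant, $f=\pi(1-\pi)$, $\pi=1/4$, $\tau_t=0$, $g=1$, and $\hat g=2$. Let $\hat\eta$ change only the propensity score, to $1/2$. Then $D_g\Lf=2$ and $N'(0)/N(0)=2/3$, so the mixed derivative is $-4/3$. The learners are unaffected, because a positive constant factor does not move a minimizer.

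\textbf{Other estimands.} The proofs remain valid when $\tau$ is replaced by any polynomial in $u$, provided that we set $\varphi=\tau+(w/\rho)\,\nabla\tau\cdot R$. The choices $S_t(a)$ and $\sum_{k\le t}(S_k(1)-S_k(0))$ give the losses for treatment-specific survival and restricted mean survival time in the appendix of~\cite{Frauen}.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:orth}}\label{app:orth}

\begin{proof}
Fix $c\in\R$ and an $x$ at which Assumption~\ref{ass} holds and $\widetilde\eta(x)\in V$. Write $\eta=\eta(x)$ and $h=\hat\eta(x)-\eta(x)$. Given $X=x$, the observation $Z$ takes finitely many values, so conditional expectations are finite sums.

\textbf{Step 1: Residuals.} To each coordinate $u_j$ we assign two indicators $Y_j\le I_j$ and a polynomial $p_j$:
\begin{center}
\begin{tabular}{llll}
\toprule
$u_j$ & $Y_j$ & $I_j$ & $p_j(u)$\\
\midrule
$\pi$ & $A$ & $1$ & $1$\\
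$\lambda^\bullet_i(a)$ & $\ind(A=a,\Tt=i,\Delta^\bullet=1)$ & $\ind(A=a,\Tt\ge i)$ & $\pi_a\,S_{i-1}(a)\,G_{i-1}(a)$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:risk}, $\E[I_j\mid X=x]=p_j(\eta)>0$. By the definition of $\eta$, $\E[Y_j\mid X=x]=\eta_j\,p_j(\eta)$. So the residual $R_j=(Y_j-u_jI_j)/p_j(u)$ satisfies
\begin{equation}\label{eq:mean}
\E[R_j\mid X=x]=\frac{p_j(\eta)}{p_j(u)}\,(\eta_j-u_j).
\end{equation}

\textbf{Step 2: The score is a Taylor polynomial.} For a differentiable function $F$ of $u$, write $\dot F=\sum_jR_j\,\partial_jF(u)$. This is a directional derivative, so it obeys the product and chain rules. For $i\le k$ we have $\partial S_k(a)/\partial\lambda^S_i(a)=-S_{i-1}(a)\,S_k(a)/S_i(a)$, and the factor $S_{i-1}(a)$ cancels against $p_j$. The same holds with $S$ and $G$ exchanged. Hence
\[
\dot\pi=A-\pi,\qquad
\dot S_k(a)=-\frac{\ind(A=a)}{\pi_a}\,S_k(a)\,\xi^S_k,\qquad
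\dot G_k(a)=-\frac{\ind(A=a)}{\pi_a}\,G_k(a)\,\xi^G_k .
\]
By the chain rule and the identity $\frac A\pi-\frac{1-A}{1-\pi}=\frac{A-\pi}{\pi(1-\pi)}$, definitions \eqref{eq:rho} and \eqref{eq:phi} now read
\begin{equation}\label{eq:dot}
\rho=w+\dot w,\qquad \rho\varphi=\rho\tau+w\dot\tau .
\end{equation}
With $F=w\,(\tau-c)$, the product rule gives
\begin{equation}\label{eq:taylor}
\rho\,(\varphi-c)=(w+\dot w)(\tau-c)+w\dot\tau=F+\dot F .
\end{equation}

\textbf{Step 3: One difference quotient.} Let $m(s)$ be the conditional mean of \eqref{eq:taylor} at $u=\eta_s=\eta+sh$, which is defined for small $s$. By \eqref{eq:mean}, $m(0)=F(\eta)$ and
\begin{equation}\label{eq:quotient}
\frac{m(s)-m(0)}{s}=\frac{F(\eta_s)-F(\eta)}{s}-\sum_j\frac{p_j(\eta)}{p_j(\eta_s)}\,\partial_jF(\eta_s)\,h_j .
\end{equation}
Since $\nabla F$ and the $p_j$ are continuous, both terms on the right tend to $\nabla F(\eta)\cdot h$ as $s\to0$. This proves~(i).

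For (ii), let $m_x$ denote $m$ at the point $x$ with $c=g(x)$, and put $Q(s)=\E[m_X(s)\,(\hat g(X)-g(X))]$. Then \eqref{eq:score} at $\eta'=\eta_s$ equals $-2Q(s)/N(s)$. Part~(i) gives $Q'(0)=0$, which is the claim for a fixed denominator, and the quotient rule gives \eqref{eq:mixed}. Finally, $m_x(0)=w(\eta(x))\,(\tau_t(x)-g(x))$, so $Q(0)=0$ when $g=\tau_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exchange}}\label{app:exchange}

\begin{proof}
Each $p_j$ is a product of at most $2t+1$ factors of the form $u_l$ or $1-u_l$. Such a factor is affine and nonnegative on the cube, so its value at $\eta_s$ is at least $1-s$ times its value at $\eta$. For $s\in[0,s_0]$ we therefore have $p_j(\eta_s)>0$ and
\begin{equation}\label{eq:ratio}
p_j(\eta)/p_j(\eta_s)\le(1-s_0)^{-(2t+1)} .
\end{equation}
Below, $\lesssim$ hides constants that depend only on $t$ and $s_0$. The polynomials $\tau$ and $\widetilde u$ and their derivatives are bounded on the cube. So, along the segment,
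\[
|w|+\|\nabla w\|\lesssim M,\qquad \|\nabla F\|\lesssim M\,(1+|g|).
\]

\emph{The expectations exist.} Since $|R_j|\le I_j/p_j(\eta_s)$, the bound \eqref{eq:ratio} gives $\E[\,|R_j|\mid X]\lesssim1$. By \eqref{eq:dot}, $\E[\,|\rho|+|\rho\varphi|\mid X]\lesssim M$. Hence $w$, the $g$-dependent part of the loss, and the numerator of \eqref{eq:score} are all integrable.

\emph{The exchange is valid.} By the mean value theorem, $|h_j|\le1$, and \eqref{eq:ratio}, the quotient \eqref{eq:quotient} is $\lesssim M(1+|g|)$ in absolute value. After multiplication by $|\hat g-g|$ it is $\lesssim M(1+g^2+\hat g^2)$, which is integrable. Likewise $|w(\eta_s)-w(\eta)|/s\lesssim M$. Dominated convergence applies to both $Q$ and $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:min}}\label{app:min}

\begin{proof}
At $u=\eta(X)$, every residual has conditional mean zero by \eqref{eq:mean}. So \eqref{eq:dot} gives $\E[\rho\mid X]=w$ and $\E[\rho\varphi\mid X]=w\tau_t$. It follows that
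\[
\E[\rho g^2-2\rho\varphi g]=\E[w\,(\tau_t-g)^2]-\E[w\,\tau_t^2].
\]
The last term does not depend on $g$, and $w>0$ almost surely. Both claims follow.
\end{proof}

\section{Discussion}

\textbf{Limitations.} Like \cite[Theorem~5.1]{Frauen}, our results concern discrete time. We do not treat the continuous-time variant outlined in the appendix of that paper. Also, Theorem~\ref{thm:exchange} is about a derivative at $s=0$. The bound \eqref{eq:ratio} degenerates as $s_0\to1$, so it gives no finite-sample guarantee under weak overlap.

\textbf{Conclusion.} The only calculations specific to survival analysis are the at-risk probability \eqref{eq:risk} and the derivative of a finite product. Together they put the score in the form $F+\nabla F\cdot R$, and orthogonality then follows from the definition of a derivative.

\end{document}
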